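# Minimax Predictive Density for Count Data with Arbitrary Sparsity Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kullback–Leibler prediction of independent Poisson counts whose means differ from a known baseline only on a set from a given family $\mathcal F$. The family may be any family closed under taking subsets, the baseline may be any nonnegative vector, and the deviating means are unrestricted. Let $r$ be the ratio of current to future exposure. We show that the minimax risk equals $(\Delta+\Lambda)/(r+1)$ up to constant factors, which are absolute for $r\ge1$ and depend only on $r$ otherwise. Here $\Delta$ is a combinatorial dimension that counts one-point exchanges between supports, and $\Lambda$ is the logarithm of the generating polynomial of $\mathcal F$ at the truncated baseline. If the baseline is zero and $\Delta$ is large compared with the largest support size, the risk lies asymptotically between $r^r(r+1)^{-r-1}\Delta$ and $\log(1+1/r)\Delta$, and both constants are attained. The usual complexity $\log|\mathcal F|$ can overstate the risk by an unbounded factor. For fixed $r$, one explicit predictive density attains the minimax rate for every sparsity level and every unknown constant baseline.

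**Keywords:** Adaptation; Combinatorial dimension; Kullback–Leibler divergence; Poisson model; Structured sparsity; Zero inflation.

## 1. Introduction

Yano, Kaneko and Komaki [24] determined how well sparse counts can be predicted. If at most $s$ of $n$ Poisson means are nonzero and $s/n\to0$, the minimax Kullback–Leibler risk is asymptotic to $\mathcal C_r\,s\log(n/s)$, where

$$\mathcal C_r=\Big(\frac r{r+1}\Big)^r\frac1{r+1}.$$

They close by asking about more general kinds of sparsity, and in particular about a nonzero spike whose value is unknown.

Sparsity in counts usually has structure. Crimes concentrate in a few towns of a few wards, and mutations in a few sites of a few genes. There may also be a baseline rate that varies with location and vanishes at some locations. This paper determines the minimax rate for every such structure and baseline.

Since $s\log(n/s)$ is essentially the logarithm of the number of supports, one might expect that number to give the general answer. It does not. Against a zero baseline, a single count identifies an active coordinate with certainty. Different parts of a structure are then learned at different exposures, and they cannot always be made difficult at the same time. A different measure of complexity is needed.

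### 1.1. Problem setting and contributions

Let $X_i\sim\mathrm{Po}(r\theta_i)$ and $Y_i\sim\mathrm{Po}(\theta_i)$, $i\in[n]=\{1,\dots,n\}$, be independent, with $r>0$ known. Write $q(y\mid\theta)$ for the density of $Y$. The risk of a predictive density $\hat q$ is

$$R(\theta,\hat q)=\mathbb E_\theta\log\frac{q(Y\mid\theta)}{\hat q(Y\mid X)}.$$

A *structure* is a family $\mathcal F$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. Let $s$ be the largest size of a member. For a baseline $\mu\in[0,\infty)^n$, put

$$\Theta[\mathcal F,\mu]=\big\{\theta\in[0,\infty)^n:\{i:\theta_i\ne\mu_i\}\in\mathcal F\big\},\qquad 
\mathcal R(\mathcal F,\mu)=\inf_{\hat q}\sup_{\theta\in\Theta[\mathcal F,\mu]}R(\theta,\hat q).$$

Requiring all singletons loses nothing when $\mu$ is known, since a coordinate that can never deviate may be discarded. The model of [24] has $\mu=0$ and $\mathcal F=\{S:|S|\le s\}$.

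The contributions are as follows.

1. Theorem 2.1 determines $\mathcal R(\mathcal F,\mu)$ up to constant factors for every $n$, $\mathcal F$ and $\mu$.
2. Theorem 2.2 gives the two best possible leading constants when $\mu=0$. The constant $\mathcal C_r$ of [24] is the smallest over all structures.
3. Theorem 2.3 gives adaptation to the sparsity level and to an unknown constant baseline. This answers the question of [24] on an unknown spike at the level of rates.

We also obtain exact leading constants for matroids and for hierarchical sparsity with growing branching numbers.

### 1.2. Literature review

The closest work is [24]. Its Gaussian predecessor is [20], and [25] is a recent development. These papers treat unstructured sparsity. Prediction of unconstrained Poisson means is studied in [14, 15]. For multinomial data, [19] gives Kullback–Leibler bounds in terms of the support size.

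For structured supports, the standard theory charges the logarithm of the number of models [5, 11]. Progressive mixtures give the corresponding upper bound under Kullback–Leibler loss [23]. The recent paper [9] finds optimal high-probability rates for the worst dictionary of a given size, with no bound on likelihood ratios. These results do not give the risk of a particular structure. The entropy characterization in [22] does treat each class separately, but it assumes convexity and bounds on the densities, which fail here. Detection has been studied for general families of supports in Gaussian noise [1] and for sparse Poisson means [3].

Our dimension is modelled on the pseudo-cubes of multiclass and list learning [10, 8]. Our upper bound adapts the leave-one-out method of the one-inclusion graph [13] to logarithmic loss. It also uses smallest-last ordering [17] and the identity behind the estimators of Good and Robbins [12, 21]. One lower bound uses a planting argument related to that of [18]. The integral formula for predictive risk is known [14, 4], and the result on matroids relies on an entropy inequality of [2].

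### 1.3. Organization and notation

Section 2 states and discusses the main results, and Section 3 gives extensions. Sections 4 and 5 prove the theorems and their lemmas. Section 6 concludes. The propositions are proved in the appendices.

We write $T+j$ for $T\cup\{j\}$ with $j\notin T$, and $T-j$ for $T\setminus\{j\}$. Let $\mathcal F_k=\{S\in\mathcal F:|S|\le k\}$. Let $D(u\|v)=u\log(u/v)-u+v$, summed over coordinates for vectors. Put

$$\mathcal L_r=\log(1+1/r),\qquad f(x)=e^{-rx}-e^{-(r+1)x},\qquad h_k=\sum_{l=1}^k\frac1l .$$

Then $\max f=f(\mathcal L_r)=\mathcal C_r$ and $1/(r+1)\le\mathcal L_r\le1/r$. The constants $c,C$ are absolute and $K_r$ depends only on $r$. Their values may change between appearances.

## 2. Predictive density for structured sparse Poisson models

### 2.1. Main results

Let $\mathcal G\subset\mathcal F$ be a nonempty family of sets of a common size $k\ge1$. For $i\in S\in\mathcal G$, let

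$$d_{\mathcal G}(S,i)=\#\{j\notin S-i:\ (S-i)+j\in\mathcal G\}.$$

This counts the ways to replace $i$ while staying in $\mathcal G$, including the choice $j=i$. Define the *score* of $S$ in $\mathcal G$ and the *exchange dimension* of $\mathcal F$ by

$$\delta_{\mathcal G}(S)=\sum_{i\in S}\log\Big(1+\frac{d_{\mathcal G}(S,i)}{k}\Big),\qquad 
\Delta=\Delta(\mathcal F)=\max_{\mathcal G}\min_{S\in\mathcal G}\delta_{\mathcal G}(S).$$

The maximum runs over all such $\mathcal G$ and all $k$. If $\mathcal G$ consists of all $k$-subsets of an $N$-set, every score is $k\log\{(N+1)/k\}$. The choices $(N,k)=(n,1)$ and $(s,\lceil s/2\rceil)$ give

$$\log(n+1)\le\Delta,\qquad s\le3\Delta. \tag{1}$$

The baseline enters through

$$m_i=\min\{1,(r+1)\mu_i\},\qquad \Lambda=\Lambda(\mathcal F,\mu)=\log\sum_{S\in\mathcal F}\prod_{i\in S}m_i .$$

Up to a factor $C^s$, the quantity $e^\Lambda$ is the expected number of members of $\mathcal F$ in which every coordinate receives a baseline count during exposure $r+1$. It therefore counts the supports that the baseline can imitate.

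**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for every $r>0$, every structure $\mathcal F$ and every baseline $\mu$,*

$$c\,\frac{\Delta+\Lambda}{r+1}\ \le\ \mathcal R(\mathcal F,\mu)\ \le\ C\Big(\mathcal L_r\Delta+\frac{\Lambda}{r+1}\Big).$$

*For $r\ge1$ the two sides agree up to an absolute factor.*

The upper bound comes from the following construction.

*Peeling.* For each $k$, start from all $k$-element members of $\mathcal F$. Repeatedly delete a member whose score in the remaining family is smallest. Every deleted set has score at most $\Delta$ when it is deleted. The first deleted member of an optimal $\mathcal G$ has score at least $\Delta$, so peeling also computes $\Delta$.

For $T+j\in\mathcal F$, let $\mathrm{rk}(T,j)$ be the number of sets $T+j'\in\mathcal F$ deleted no earlier than $T+j$. Put

$$a(T,j)=\omega\Big(\frac{\mathrm{rk}(T,j)}{|T|+1}\Big),\qquad \omega(x)=\frac1{(1+x)\{1+\log(1+x)\}^2},$$

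and put $a(T,j)=0$ if $T+j\notin\mathcal F$.

*Sampling.* Let $B=\{i:m_i=1\}$. Given $x$, call $T\in\mathcal F$ a *candidate* if $T\subset B\cup\operatorname{supp}x$. Draw a size $l$ with probability proportional to $2^{-l}$ among the sizes of candidates, and then draw a uniform candidate $T$ of that size. Start a Markov process $(z,T)$ from $z=x$ at time $r$, with the following jumps at time $t$.

| Coordinate | Jump | Rate |
|---|---|---|
| $j\in T$ | $z_j$ increases by one | $(z_j+1)/t$ |
| $j\notin T$ | $z_j$ increases by one | $\mu_j$ |
| $j\notin T$ | $z_j$ increases by one and $j$ joins $T$ | $a(T,j)/t$ |

The rates grow at most linearly in $z$, so the process does not explode. Let $\hat q_\mu(\cdot\mid x)$ be the law of $z(r+1)-x$. The proof shows that $\hat q_\mu$ is minimax up to a factor $K_r$.

When $\mu=0$, we have $\operatorname{supp}X\in\mathcal F$ almost surely, so we may instead start from $T=\operatorname{supp}x$. Call the resulting predictive density $\hat q^\circ$. The second theorem bounds its risk in terms of

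$$\Psi=\Psi(\mathcal F)=\Delta+2s\log(1+\Delta/s)+4s .$$

By (1), $\Psi\le15\Delta$.

**Theorem 2.2.** *For every $r>0$ and every structure $\mathcal F$,*

$$\mathcal C_r(\Delta-s\log2)\ \le\ \mathcal R(\mathcal F,0)\ \le\sup_{\theta\in\Theta[\mathcal F,0]}R(\theta,\hat q^\circ)\ \le\ \mathcal L_r\Psi .$$

*Hence, for fixed $r$ and any sequence of structures with $\Delta/s\to\infty$, every limit point of $\mathcal R(\mathcal F,0)/\Delta$ lies in $[\mathcal C_r,\mathcal L_r]$. Each endpoint is the limit along some such sequence.*

For unstructured sparsity, the condition $\Delta/s\to\infty$ is the condition $s/n\to0$ of [24]. The ratio $\mathcal L_r/\mathcal C_r$ is $4\log2\approx2.77$ at $r=1$ and tends to $e$ as $r\to\infty$.

The third theorem removes the need to know the sparsity level or the value of a constant baseline.

**Theorem 2.3.** *For every $r>0$ and every structure $\mathcal F$, there is a predictive density $\hat q^{\rm ad}$ such that, for all $1\le k\le s$ and all $\beta\ge0$,*

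$$\sup_{\theta\in\Theta[\mathcal F_k,\beta\mathbf 1]}R(\theta,\hat q^{\rm ad})\le K_r\,\mathcal R(\mathcal F_k,\beta\mathbf 1).$$

The density $\hat q^{\rm ad}$ is an explicit mixture of the densities $\hat q_\mu$. It is given in Subsection 4.4.

### 2.2. Discussions

#### 2.2.1. Exchanges and the number of supports

The first proposition is a counting bound of Sauer–Shelah type.

**Proposition 2.1.** *Every structure satisfies*

$$\Delta-s\log2\ \le\ \log|\mathcal F|\ \le\ h_s\Delta+2s\log(1+\Delta/s)+3s .$$

*There is a sequence of structures with $s\to\infty$ and $\log|\mathcal F|\sim h_s\Delta$.*

Fix $r$. If every $\mu_i\ge1/(r+1)$, then $\Lambda=\log|\mathcal F|\ge s\log2$, so the minimax risk has order $\log|\mathcal F|$. If $\mu=0$, it has order $\Delta$. A zero baseline can therefore lower the risk by a factor of order $\log s$, and by no larger order.

#### 2.2.2. Exact constants

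The gap already appears for nested regions. Take a rooted tree of depth at least two in which each node at level $l-1$ has $n_l$ children. The leaves are the coordinates. A set of leaves *hits* a node if it contains a leaf at or below that node. Let $\mathcal F$ consist of the sets that hit at most $k_l\le n_l$ children of each node at level $l-1$, for every $l$. Put

$$s_l=k_1\cdots k_l,\qquad E_l=s_l\log(n_l/k_l),\qquad E_*=\max_lE_l .$$

**Proposition 2.2.** *If $\kappa=\min_{l\ge2}k_l\ge2$, then, for every depth,*

$$0\le\log|\mathcal F|-\sum_lE_l\le2s,\qquad 
\big|\mathcal R(\mathcal F,0)-\mathcal C_rE_*\big|\le K_r\big(s+E_*/\sqrt\kappa\big).$$

Thus $\mathcal R(\mathcal F,0)\sim\mathcal C_r\max_lE_l$ when $\kappa\to\infty$ and $E_*/s\to\infty$. With a zero baseline only the hardest level contributes. With a baseline bounded away from zero, the rate is $s+\sum_lE_l$. This additive form is the one familiar from sparse group regression [7].

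For matroids, counting supports does give the exact answer. Examples include quotas on nested regions and forests in a network.

**Proposition 2.3.** *If the structure $\mathcal F$ is the family of independent sets of a matroid, then*

$$\big|\mathcal R(\mathcal F,0)-\mathcal C_r\log|\mathcal F|\big|\le(3+\mathcal L_r)s .$$

#### 2.2.3. Prediction and estimation

Let $\mathcal E(\mathcal F)=\inf_{\hat\theta}\sup_{\theta\in\Theta[\mathcal F,0]}\mathbb E_\theta D(\theta\|\hat\theta(X))$. This is the minimax risk of plug-in predictive densities, and the same dimension governs it.

**Proposition 2.4.** *Every structure satisfies $e^{-1}(\Delta-s\log2)\le r\,\mathcal E(\mathcal F)\le\Psi$.*

## 3. Extensions

### 3.1. Quasi-sparsity

Let $\mathcal R_\varepsilon(\mathcal F)$ be the minimax risk over all $\theta$ with $\{i:\theta_i>\varepsilon\}\in\mathcal F$. The unstructured case with $n\varepsilon=o(s)$ is treated in [24].

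**Proposition 3.1.** *For every structure and every $0\le\varepsilon\le1/(r+1)$,*

$$\max\{\mathcal R(\mathcal F,0),\ n\varepsilon/8\}\ \le\ \mathcal R_\varepsilon(\mathcal F)\ \le\ \mathcal L_r\Psi+(r+2)n\varepsilon+3s .$$

For fixed $r$ the rate is therefore $\Delta+n\varepsilon$. The limiting bounds of Theorem 2.2 remain valid when $s+n\varepsilon=o(\Delta)$.

### 3.2. Unequal exposures

Missing observations lead to $X_i\sim\mathrm{Po}(r_i\theta_i)$ with known $r_i\in[r_-,r_+]\subset(0,\infty)$. By thinning, the minimax risk lies between the risks for the common exposures $r_+$ and $r_-$. The two values of $\Lambda$ differ by at most $s\log\{(r_++1)/(r_-+1)\}$. Theorem 2.1 and (1) then give the rate $\Delta+\Lambda$, with constants depending only on $r_-$ and $r_+$.

## 4. Proofs of main theorems

### 4.1. Supporting lemmas

Let $Z(t)$ be a vector of independent Poisson processes with rates $\theta_i$. Take $X=Z(r)$ and $Y=Z(r+1)-Z(r)$. Given a prior, let $\mathcal I(t)$ be the mutual information between $\theta$ and $Z(t)$, and let

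$$\rho(t)=\mathbb E\,D\big(\theta\,\big\|\,\mathbb E[\theta\mid Z(t)]\big).$$

The first lemma is known; see [14, 4]. We use it only for finitely supported priors and gamma priors.

**Lemma 4.1.** *The function $\rho$ is nonincreasing and $\mathcal I(t)=\int_0^t\rho$. The Bayes predictive risk is $\mathcal I(r+1)-\mathcal I(r)$.*

The other lemmas are proved in Section 5. For $1\le k\le s$, write $\Delta_k,\Lambda_k,\Psi_k$ for the quantities attached to $\mathcal F_k$.

**Lemma 4.2.** *For every $T\in\mathcal F$, we have $\sum_{j\notin T}a(T,j)\le|T|+1$. For every $T\in\mathcal F_k$,*

$$\sum_{j\in T}\log\frac1{a(T-j,j)}\le\Delta_k+2k\log(1+\Delta_k/k),$$

*and each summand is nonnegative.*

For $0<t_0\le r$, let $P$ be the law of the path $(Z(t)-Z(t_0))_{t_0\le t\le r+1}$. Let $Q_z$ be the corresponding law for the sampler, including its choice of a candidate, when it is started from $z$ at time $t_0$.

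**Lemma 4.3.** *Suppose $S\in\mathcal F_k$ and $\theta_i\le\mu_i$ for all $i\notin S$. Then*

$$\mathbb E_\theta\,\mathrm{KL}(P\|Q_{Z(t_0)})\le\Psi_k\log\frac{r+1}{t_0}+(r+1-t_0)\sum_{i\notin S}D(\theta_i\|\mu_i)+\Lambda_k+3k .$$

*With $t_0=r$, the right side bounds $R(\theta,\hat q_\mu)$. If $\mu=0$, then also $R(\theta,\hat q^\circ)\le\mathcal L_r\Psi_k$.*

**Lemma 4.4.** *If $S$ is uniform on a nonempty family $\mathcal G\subset\mathcal F$ of $k$-sets, then*

$$\mathbb E\sum_{i\in S}\log\Big(1+\frac{m_i\,d_{\mathcal G}(S,i)}k\Big)\le\Lambda+k\log2 .$$

**Lemma 4.5.** *Let $\alpha>0$ and $u\ge\max\{8,\log(1/\alpha)\}$. Let $\lambda>\alpha$ solve $D(\lambda\|\alpha)=u/4$, and let $N\sim\mathrm{Po}(\lambda)$. Then*

$$\mathbb E\{D(N\|\alpha)-u\}_+\le1+u/8 .$$

### 4.2. Proof of Theorem 2.1

Write $\mathcal R=\mathcal R(\mathcal F,\mu)$.

#### Step 1: Lower bound in terms of $s$

This bound is known [15], and we include the short argument. Put independent gamma priors with shape $\alpha_0$ and rate $\beta_0$ on the coordinates of a largest support. At time $t$, each posterior is gamma with some shape $\alpha\ge\alpha_0$ and rate $\beta_0+t$. The posterior expected loss of its mean is

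$$\alpha\{\psi(\alpha+1)-\log\alpha\}/(\beta_0+t),$$

where $\psi$ is the digamma function. The numerator tends to $1/2$ as $\alpha\to\infty$. Letting $\alpha_0\to\infty$ and $\beta_0\to0$ in Lemma 4.1 gives $\mathcal R\ge s\mathcal L_r/2$. Hence

$$s\le2(r+1)\mathcal R. \tag{2}$$

#### Step 2: Lower bound in terms of $\Lambda$

We construct a signal that is far from the baseline, while its mixture over the prior stays comparatively close to the baseline.

Draw $S$ from $\pi(S)=e^{-\Lambda}\prod_{i\in S}m_i$ on $\mathcal F$. Put $\sigma_i=1\{i\in S\}$ and $b_i=\log(1/m_i)$. Define

$$\gamma_i=\mathbb P(\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1}),\qquad u_i=\log(1/\gamma_i).$$

The entropy of $S$ equals $\Lambda+\mathbb E\sum_{i\in S}b_i$. By the chain rule and the inequality $-(1-\gamma)\log(1-\gamma)\le\gamma$, this entropy is at most $\mathbb E\sum_{i\in S}u_i+s$.

Let $S^*=\{i\in S:u_i\ge\max(8,b_i)\}$. Since $u_i-b_i\le8$ on $S\setminus S^*$, we obtain

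$$U:=\mathbb E\sum_{i\in S^*}u_i\ \ge\ \Lambda-9s. \tag{3}$$

Let $\tau=4(r+1)$. For $i\in S^*$ we have $\mu_i>0$, and we define $\theta_i>\mu_i$ by $D(\tau\theta_i\|\tau\mu_i)=u_i/4$. Set $\theta_i=\mu_i$ elsewhere. This is a finitely supported prior on $\Theta[\mathcal F,\mu]$.

Let $\Gamma$ be the Kullback–Leibler divergence of the marginal law of $Z(\tau)$ from its law under $\mu$. Then $\mathcal I(\tau)=U/4-\Gamma$, while $\mathcal I(r)\le r\,\mathbb ED(\theta\|\mu)\le U/16$. Thus

$$\mathcal I(\tau)-\mathcal I(r)\ge3U/16-\Gamma. \tag{4}$$

To bound $\Gamma$, let $(S',\theta')$ be an independent copy of $(S,\theta)$, with expectation $\mathbb E'$. Let $L_i$ be the likelihood ratio of $\theta_i'$ to $\mu_i$ at $Z_i(\tau)$. Then $\Gamma=\mathbb E\log\mathbb E'\prod_iL_i$.

Given $S$, the coordinates outside $S^*$ follow the baseline, so their likelihood ratios have mean one. Jensen's inequality over these coordinates gives

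$$\Gamma\le\mathbb E\log\mathbb E'\prod_{i\in S^*}L_i .$$

We have $L_i=1$ for $i\notin S'$. Maximizing over $\theta_i'$ also gives $L_i\le e^{G_i}$, where $G_i=D(Z_i(\tau)\|\tau\mu_i)$. Writing $\bar\pi(A)=\mathbb P(S'\supset A)$, we get

$$\begin{aligned}
\Gamma&\le\mathbb E\log\sum_{A\subset S^*}\bar\pi(A)\prod_{i\in A}e^{G_i}\\
&\le\mathbb E\sum_{i\in S^*}(G_i-u_i)_++\log\sum_{A\subset[n]}\bar\pi(A)\,\mathbb E\prod_{i\in A}\frac{\sigma_i}{\gamma_i},
\end{aligned}$$

with the convention $0/0=0$. Successive conditioning shows that the last expectation is at most one. Moreover, $\sum_A\bar\pi(A)=\mathbb E2^{|S'|}\le2^s$.

Since $\tau\mu_i\ge m_i$, Lemma 4.5 applies to each $i\in S^*$ conditionally on $S$. Therefore $\Gamma\le U/8+2s$.

Because $\rho$ is nonincreasing, $\tau\mathcal R\ge\mathcal I(\tau)-\mathcal I(r)$. By (4), the right side is at least $U/16-2s$. With (3), this yields

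$$\Lambda\le64(r+1)\mathcal R+41s. \tag{5}$$

#### Step 3: Lower bound in terms of $\Delta$

Let $\mathcal G$ be a family of $k$-sets attaining $\Delta$. Draw $S$ uniformly from $\mathcal G$, and put $\theta=\mu+\nu1_S$ with $\nu>0$. Fix $t\in[r,r+1]$ and let $p_j(z)=\mathbb P(j\in S\mid Z(t)=z)$. Then $\sum_jp_j(z)=k$.

Choose $I$ uniformly from $S$. Put $V=S-I$ and $d=d_{\mathcal G}(S,I)$. The number $d$ is a function of $V$, and given $V$ the index $I$ is uniform on $d$ points.

Split $Z_I$ into a baseline process and a signal process of rate $\nu$. The signal has no count by time $t$ with probability $e^{-t\nu}$. On this event, $Z(t)$ has the law of a Poisson vector $\tilde Z$ with mean $t(\mu+\nu1_V)$. This vector is independent of $I$ given $V$.

Put $p=p_I(\tilde Z)$. Then $\mathbb E[pd\mid V,\tilde Z]\le k$, so Jensen's inequality gives

$$\mathbb E\log(1+pd/k)\le\log2. \tag{6}$$

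Now take $\nu=1/(r+1)$, and let $\zeta=(\mu_I+\nu p)/(\mu_I+\nu)$. Dropping nonnegative terms from $\rho(t)$ gives

$$\rho(t)\ge ke^{-1}\,\mathbb ED(\mu_I+\nu\|\mu_I+\nu p)\ge k\nu e^{-1}\{\mathbb E\log(1/\zeta)-1\}.$$

Since $\zeta\le\min(1,m_I+p)$, we have

$$\zeta\,(1+d/k)\le(1+m_Id/k)(1+pd/k).$$

Also $k\,\mathbb E\log(1+d/k)=\mathbb E\delta_{\mathcal G}(S)\ge\Delta$. Lemma 4.4 and (6) therefore give $k\,\mathbb E\log(1/\zeta)\ge\Delta-\Lambda-2k\log2$. Integrating over $t$ yields

$$\Delta\le e(r+1)\mathcal R+\Lambda+3s. \tag{7}$$

Together, (2), (5) and (7) give $\Delta+\Lambda\le301(r+1)\mathcal R$.

#### Step 4: Upper bound

For $\theta\in\Theta[\mathcal F,\mu]$, Lemma 4.3 gives $R(\theta,\hat q_\mu)\le\mathcal L_r\Psi+\Lambda+3s$. By (1), this proves the upper bound for $r<1$. It also shows that $\hat q_\mu$ is minimax up to a factor $K_r$ for every $r$.

For $r\ge1$ we use a progressive mixture, as in [23]. Let $M=\lfloor(r+1)/2\rfloor\ge(r+1)/4$ and $t_0=r+1-M$. The increments $Y^{(1)},\dots,Y^{(M)}$ over the unit intervals of $[t_0,r+1]$ are independent copies of $Y$. Let $\hat q_l$ be the conditional law of $Y^{(l)}$ given the earlier increments under $Q_{Z(t_0)}$.

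By the chain rule and Lemma 4.3, the risks of $\hat q_1,\dots,\hat q_M$ sum to at most $\Psi\log2+\Lambda+3s$. By convexity, their average has risk at most $C(\Delta+\Lambda)/(r+1)$.

This average uses only the path up to time $r$, for which $X$ is sufficient. Its conditional expectation given $X$ is therefore a predictive density, and its risk is no larger. ∎

### 4.3. Proof of Theorem 2.2

#### Step 1: Lower bound

Use the prior and notation of Step 3 above, with $\mu=0$ and general $\nu$. The linear terms of $D$ cancel, and $p_i(z)=1$ whenever $z_i\ge1$. Hence $\rho(t)=k\nu e^{-t\nu}\,\mathbb E\log(1/p)$.

Since $p(1+d/k)\le1+pd/k$, inequality (6) gives

$$\rho(t)\ge\nu e^{-t\nu}\{\mathbb E\delta_{\mathcal G}(S)-k\log2\}. \tag{8}$$

This holds for every nonempty family $\mathcal G$ of $k$-sets. Take an optimal $\mathcal G$ and $\nu=\mathcal L_r$, and integrate over $[r,r+1]$.

#### Step 2: Upper bound

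This is the last assertion of Lemma 4.3 with $k=s$.

#### Step 3: Both constants are attained

For $\mathcal F=\{S:|S|\le s\}$ with $s\le(n+1)/e$, we have $\Delta=s\log\{(n+1)/s\}$. As $s/n\to0$, the ratio tends to $\mathcal C_r$ by Theorem 2.1 of [24], or by Proposition 2.3.

For the other endpoint, let $Q\ge s$ be prime, $N=s!$ and $L=N\log Q$. The coordinates are the points of $[s]\times\mathbb F_Q^N$. Consider vectors $g=(g_1,\dots,g_N)$ of polynomials over $\mathbb F_Q$ with $\deg g_l<\lfloor N/l\rfloor$. Let $\mathcal F$ consist of all subsets of the graphs $\{(i,g(i)):i\in[s]\}$.

Given $g$ at $k-1$ arguments, the value of $g_l$ at a new argument is free if $l\le N/k$ and is determined otherwise. Thus $g$ has exactly $e^{L/k}$ possible values there. Every exchange count for a $k$-set is therefore at most $se^{L/k}$. With (1), this gives

$$L\le\Delta\le L+s,\qquad\log|\mathcal F|\ge h_sL. \tag{9}$$

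Choose $g$ uniformly and put intensity $\nu=s^{-1/2}$ on its graph. Let $M_t\sim\mathrm{Bin}(s,1-e^{-t\nu})$ be the number of points of the graph seen by time $t$. The data reveal $g$ at $M_t$ arguments and are otherwise independent of $g$. Hence $\mathcal I(t)=L\,\mathbb Eh_{M_t}$.

As $s\to\infty$, we have $M_t/(t\sqrt s)\to1$ in probability. The nonnegative variable $h_{M_{r+1}}-h_{M_r}$ therefore tends to $\mathcal L_r$ in probability. Fatou's lemma gives $\liminf\mathcal R(\mathcal F,0)/L\ge\mathcal L_r$. Since $L/s\to\infty$, Step 2 and (9) show that $\mathcal R(\mathcal F,0)/\Delta\to\mathcal L_r$. ∎

### 4.4. Proof of Theorem 2.3

Put $\beta_j=j^2/n$ for $j\ge1$, and put $x_0=0$. Define

$$\hat q^{\rm ad}(y\mid x)=\sum_{j\ge1}v(j\mid x)\,\hat q_{\beta_j\mathbf 1}(y\mid x),\qquad 
v(j\mid x)\propto\sum_{i=0}^n\big(1+|j-\sqrt{nx_i/r}|\big)^{-2}.$$

The normalizing sum of $v$ is at most $4(n+1)$.

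Let $\theta\in\Theta[\mathcal F_k,\beta\mathbf 1]$. If every coordinate differs from $\beta$, then $[n]\in\mathcal F_k$. In that case we replace $\beta$ by zero, which does not increase $\Lambda_k$. Thus some $i\in\{0,\dots,n\}$ has $X_i\sim\mathrm{Po}(r\beta)$. For this $i$,

$$\mathbb E\big|\sqrt{X_i/r}-\sqrt\beta\big|\le r^{-1/2}.$$

Take $j=\lfloor\sqrt{n\beta}\rfloor+1$. Jensen's inequality and (1) give

$$\mathbb E\log\frac1{v(j\mid X)}\le\log\{4(n+1)\}+2\log\big(2+\sqrt{n/r}\big)\le K_r\Delta_k .$$

We also have $\beta<\beta_j\le2\beta+2/n$ and $nD(\beta\|\beta_j)\le n(\beta_j-\beta)^2/\beta_j\le4$.

The truncated baselines $m$ of $\beta$ and $m'$ of $\beta_j$ satisfy $m'\le2m+2(r+1)/n$. Expanding the products and using closure under subsets gives

$$\Lambda(\mathcal F_k,\beta_j\mathbf 1)\le\Lambda(\mathcal F_k,\beta\mathbf 1)+k\log2+2(r+1).$$

Keep only the $j$th term of $\hat q^{\rm ad}$, and apply Lemma 4.3 with $\mu=\beta_j\mathbf 1$. This gives $R(\theta,\hat q^{\rm ad})\le K_r\{\Delta_k+\Lambda(\mathcal F_k,\beta\mathbf 1)\}$. The lower bound of Theorem 2.1 completes the proof. ∎

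## 5. Proofs of auxiliary lemmas

**Proof of Lemma 4.2.** For fixed $T$, the ranks $\mathrm{rk}(T,j)$ are distinct positive integers. The function $\omega$ is decreasing with $\int_0^\infty\omega=1$. This gives the first claim.

For nonempty $T\in\mathcal F_k$, let $\mathcal G$ be the family remaining just before $T$ is deleted. Then $\mathrm{rk}(T-j,j)=d_{\mathcal G}(T,j)$. The numbers $x_j=\log\{1+d_{\mathcal G}(T,j)/|T|\}$ sum to at most $\Delta_k$, and

$$\log\{1/a(T-j,j)\}=x_j+2\log(1+x_j)\ge0.$$

The second claim follows from Jensen's inequality and the monotonicity of $x\mapsto x\log(1+\Delta_k/x)$. ∎

**Proof of Lemma 4.3.** Let $S_+=\{j\in S\setminus B:\theta_j>\mu_j\}$ and $S_1=S_+\cup(S\cap B)$. Put $\xi_j=\theta_j-\mu_j$ on $S_+$ and $\xi_j=0$ elsewhere. For $j\in S_+$, write $Z_j$ as the sum of a baseline process and an independent process $W_j$ of rate $\xi_j$. Define

$$T_t=(S\cap B)\cup\{j\in S_+:W_j(t)\ge1\}.$$

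Then $(Z(t),T_t)$ is a Markov process with the same kinds of jumps as the sampler.

*The choice of a candidate.* The set $T_{t_0}$ is a candidate. It is drawn with probability at least $2^{-k-1}/N_k$, where $N_k$ counts the candidates of size at most $k$.

Each $i\notin S$ lies in $B\cup\operatorname{supp}Z(t_0)$ with probability at most $m_i$, independently of the other coordinates. Hence

$$\mathbb EN_k\le\sum_{T\in\mathcal F_k}\prod_{i\in T\setminus S}m_i\le2^ke^{\Lambda_k}.$$

Keeping only the component of $Q_{Z(t_0)}$ that starts from $T_{t_0}$ therefore costs at most $\Lambda_k+(2k+1)\log2\le\Lambda_k+3k$ in expected divergence. For $\hat q^\circ$ this cost is absent, because $T_r=\operatorname{supp}X$.

*The path.* Consider two nonexplosive jump processes started from the same state. Their log likelihood ratio is the sum of the log rate ratios at the jumps, minus the integrated difference of the total rates [6]. Their divergence is therefore the expected time integral of $D$ between their rate vectors.

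Forgetting $T_t$ cannot increase the divergence. The remaining cost is thus at most $\int_{t_0}^{r+1}\{A_1(t)+A_2(t)+A_3\}\,dt$, where

$$A_1=\mathbb E\sum_{j\in T_t}D\Big(\theta_j\Big\|\frac{Z_j(t)+1}t\Big),\qquad 
A_2=\mathbb E\sum_{j\notin T_t}D\Big(\xi_j\Big\|\frac{a(T_t,j)}t\Big),\qquad 
A_3=\sum_{j\notin S_1}D(\theta_j\|\mu_j).$$

If $N\sim\mathrm{Po}(\lambda)$, then $\mathbb E\{\lambda/(N+1)\}\le1$. Jensen's inequality gives

$$\mathbb ED(\lambda\|N+1)\le1. \tag{10}$$

Hence $tA_1\le|S_1|$. For $j\in S\setminus S_1$ we have $\theta_j\le\mu_j\le1/t$, so $tD(\theta_j\|\mu_j)\le1$.

For $A_2$, put $\lambda_j=t\xi_j$. For $j\in S_+$, the set $T_t-j$ is independent of $W_j(t)$, and

$$\lambda_j\,\mathbb P(W_j(t)=0)=\mathbb P(W_j(t)=1)\le\mathbb P(j\in T_t).$$

This converts the loss at unseen coordinates into a leave-one-out loss at seen coordinates:

$$\mathbb E\sum_{j\in S_+\setminus T_t}\lambda_j\log\frac1{a(T_t,j)}\le\mathbb E\sum_{j\in T_t}\log\frac1{a(T_t-j,j)}\le\Delta_k+2k\log(1+\Delta_k/k).$$

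The last inequality is Lemma 4.2. The other terms of $tA_2$ are

$$\sum_{j\in S_+}e^{-\lambda_j}\lambda_j(\log\lambda_j-1)\le k
\qquad\text{and}\qquad
\mathbb E\sum_{j\notin T_t}a(T_t,j)\le k+1.$$

Altogether,

$$A_1+A_2+A_3\le\frac{\Psi_k}t+\sum_{i\notin S}D(\theta_i\|\mu_i). \tag{11}$$

Integration proves the path bound. The risk bounds follow because $Y$ is a function of the path. ∎

**Proof of Lemma 4.4.** Let $(I_1,\dots,I_k)$ be a uniformly random ordering of $S$. Let $\gamma_l$ be the conditional probability of the realized value of $I_l$ given $I_1,\dots,I_{l-1}$. For any set $J$ of positions and any fixed values $(j_l)_{l\in J}$, successive conditioning gives

$$\mathbb E\prod_{l\in J}\frac{1\{I_l=j_l\}}{\gamma_l}\le1 .$$

This expectation vanishes unless the values are distinct and form a set $A\in\mathcal F$. Each $A$ arises from at most $k^{|A|}$ choices of positions and values. Expanding the product therefore gives

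$$\mathbb E\prod_{l=1}^k\Big(1+\frac{m_{I_l}}{k\gamma_l}\Big)\le\sum_{A\in\mathcal F}\prod_{i\in A}m_i=e^\Lambda .$$

Put $d_l=d_{\mathcal G}(S,I_l)$. Given all the other entries, $I_l$ is uniform on $d_l$ points. Hence $\mathbb E[\gamma_ld_l]\le1$. Finally,

$$1+\frac{m_{I_l}d_l}k\le\Big(1+\frac{m_{I_l}}{k\gamma_l}\Big)(1+\gamma_ld_l).$$

Take logarithms, sum over $l$, and apply Jensen's inequality to both parts. ∎

**Proof of Lemma 4.5.** Put $x=\log(\lambda/\alpha)>0$ and $\ell=Nx-\lambda+\alpha$. Then $D(N\|\alpha)=\ell+D(N\|\lambda)$, and $\mathbb ED(N\|\lambda)\le\mathbb E(N-\lambda)^2/\lambda=1$.

The inequality $e^{-x}\ge(2-x)/(2+x)$ gives

$$u/4=\mathbb E\ell=\lambda(x-1+e^{-x})\ge\lambda x^2/(2+x).$$

If $x>2$, then $\lambda\le u/4$, so $x\le\log(u/4)+u\le5u/4$. The bound $x\le5u/4$ is trivial if $x\le2$. Therefore

$$\mathbb E\ell^2=(u/4)^2+\lambda x^2\le(u/4)(u/4+2+x)\le u^2/2 .$$

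Since $(\ell-u)_+\le\ell^2/(4u)$, the claim follows. ∎

## 6. Discussion and conclusions

The minimax risk of structured sparse Poisson prediction has two sources. The exchange dimension measures the cost of active coordinates that have not yet produced a count. The term $\Lambda$ measures the cost of separating signal counts from baseline counts. For fixed $r$, their sum gives the rate for every structure and baseline.

Three limitations remain.

- Theorem 2.2 shows that $\Delta$ alone cannot determine the exact leading constant. We have found that constant only for particular structures with zero baseline.
- Peeling enumerates $\mathcal F$, so the general construction can take time exponential in $s$.
- The lower bounds use the freedom to choose the deviating means. Constraints that link these means, such as smoothness within a cluster, are not covered.

## Appendix A. Proofs of propositions in Section 2

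We first record two bounds for the zero baseline. Write $T_t=\operatorname{supp}Z(t)$.

Let $w(T'\mid T)\ge0$ satisfy $\sum_{T'}w(T'\mid T)\le1$. Then

$$\mathcal R(\mathcal F,0)\le\sup_{\theta\in\Theta[\mathcal F,0]}\mathbb E_\theta\log\frac1{w(T_{r+1}\mid T_r)}+s\mathcal L_r. \tag{12}$$

To see this, let $q_0(y_i\mid x_i)$ be the law of the increment over $[r,r+1]$ of a birth process with rate $(z+1)/t$. By the path formula and (10), its risk is at most $\mathcal L_r$. Draw $T'$ from $w(\cdot\mid T_r)$, assigning any missing mass arbitrarily. Predict by $q_0$ on $T'$ and by zero elsewhere. At the realized $Y$, this density is at least $w(T_{r+1}\mid T_r)\prod_{i\in\operatorname{supp}\theta}q_0(Y_i\mid X_i)$, which proves (12).

Next, let a single mean equal $\nu$ with probability $p$ and zero otherwise. After a zero count, the posterior probability of $\nu$ is at most $p$. Thus $\rho(t)\ge p\nu e^{-t\nu}\log(1/p)$, and the Bayes predictive risk is at least

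$$f(\nu)\,p\log(1/p). \tag{13}$$

### A.1. Proof of Proposition 2.1

The lower bound is Lemma 4.4 with every $m_i=1$.

For the upper bound, let $F_k$ be the number of $k$-sets in $\mathcal F$. Lemma 4.2 and the inequality of arithmetic and geometric means give

$$kF_{k-1}\ge\sum_{S\in\mathcal F,\,|S|=k}\ \sum_{j\in S}a(S-j,j)\ge kF_k\,e^{-\Delta/k}(1+\Delta/k)^{-2}.$$

We have $\log(1+\Delta/k)\le\log(1+\Delta/s)+\log(s/k)$ and $\sum_{k\le s}\log(s/k)\le s$. Hence every $k\le s$ satisfies

$$\log F_k\le h_s\Delta+2s\log(1+\Delta/s)+2s.$$

Summing over $k$ adds at most $\log(s+1)\le s$. The last assertion follows from this bound and (9). ∎

### A.2. Proof of Proposition 2.2

*Counting.* For $T\subset T'\in\mathcal F$, let $w(T'\mid T)=e^{-2s}\prod_v(k_{l(v)}/n_{l(v)})$. The product runs over the nonroot nodes hit by $T'$ but not by $T$, and $l(v)$ is the level of $v$.

Given the hit nodes at level $l-1$, summing the factors over all choices of new nodes at level $l$ gives at most $(1+k_l/n_l)^{n_ls_{l-1}}\le e^{s_l}$. Since $\sum_ls_l\le2s$, the weights sum to at most one.

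Taking $T=\emptyset$ gives $\log|\mathcal F|\le\sum_lE_l+2s$. In the other direction, there are $\prod_l\binom{n_l}{k_l}^{s_{l-1}}\ge\exp(\sum_lE_l)$ maximal members.

*Lower bound.* Fix $l$ and an admissible set of $s_{l-1}$ nodes at level $l-1$. Fix one leaf at or below each of their children. For each of the $s_{l-1}$ nodes independently, choose $k_l$ of its $n_l$ fixed leaves uniformly and give them intensity $\mathcal L_r$. Bayes risks add over independent blocks, so (8) gives $\mathcal R(\mathcal F,0)\ge\mathcal C_r(E_l-s_l\log2)$.

*Upper bound.* Extend $\operatorname{supp}\theta$ to a maximal member of $\mathcal F$, and follow a uniformly random path from the root to one of its leaves. Let $x_l$ be the total intensity of the leaves at or below the node of this path at level $l$.

A node of total intensity $x$ is first hit during $(r,r+1]$ with probability $f(x)$. Hence

$$\mathbb E_\theta\log\frac1{w(T_{r+1}\mid T_r)}=2s+\sum_lE_l\,\mathbb Ef(x_l)\le2s+E_*\sum_l\mathbb Ef(x_l). \tag{14}$$

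Put $\epsilon=2/\sqrt\kappa$ and $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1(x)=\min(2x,\mathcal C_r+\epsilon),\qquad \Phi_2(x)=\frac{3\epsilon}{r^2}\,\frac x{1+x}.$$

Both functions are nonnegative, concave and nondecreasing. We claim that $f(x)+\Phi(x/\kappa)\le\Phi(x)$. For $x\le\sqrt\kappa$, this follows from

$$f(x)+\Phi_1(x/\kappa)\le\min(x,\mathcal C_r)+2x/\kappa\le\Phi_1(x).$$

For $x>\sqrt\kappa$, it follows from

$$\Phi_2(x)-\Phi_2(x/\kappa)=\frac{3\epsilon}{r^2}\,\frac x{1+x}\,\frac{\kappa-1}{\kappa+x}\ge\frac3{r^2}\cdot\frac2x\cdot\frac12\cdot\frac1{3x}=\frac1{(rx)^2}\ge f(x).$$

Given the path down to level $l$, the mean of $x_{l+1}$ is $x_l/k_{l+1}\le x_l/\kappa$. Jensen's inequality and the claim give $\mathbb Ef(x_l)\le\mathbb E\Phi(x_l)-\mathbb E\Phi(x_{l+1})$. At the last level we use $f\le\Phi$. Summing over levels gives

$$\sum_l\mathbb Ef(x_l)\le\sup\Phi=\mathcal C_r+(2+6/r^2)/\sqrt\kappa.$$

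Now apply (12) and (14). ∎

### A.3. Proof of Proposition 2.3

See [16] for matroid terminology. Let $\mathcal B$ be the set of bases, so that $0\le\log|\mathcal F|-\log|\mathcal B|\le s\log2$. We use the following result of [2]: every $p$ in the convex hull of $\{1_S:S\in\mathcal B\}$ satisfies

$$\sum_ip_i\log(1/p_i)\le\log|\mathcal B|. \tag{15}$$

*Upper bound.* Let $p$ maximize the left side of (15). All its coordinates are positive, because every element lies in a base and $x\log(1/x)$ has infinite slope at zero. The first-order condition and (15) give $\sum_{i\in S}\log(1/p_i)\le\log|\mathcal B|$ for every base $S$.

Apply (12) with $w(T'\mid T)=e^{-s}\prod_{i\in T'\setminus T}p_i$ for $T'\supset T$. These weights sum to at most one because $\sum_ip_i=s$. Since $f\le\mathcal C_r$, we get

$$\mathcal R(\mathcal F,0)\le\mathcal C_r\log|\mathcal B|+s+s\mathcal L_r.$$

*Lower bound.* Let $S$ be a uniform base, now with inclusion probabilities $p_i$, and put $\theta=\mathcal L_r1_S$. The sum of the marginal entropies of $1_S$ is at least $\log|\mathcal B|$ and at most $\sum_ip_i\log(1/p_i)+s$. By (15), the divergence of the law of $1_S$ from the product of its marginals is at most $s$. By data processing, the same is true of $Z(t)$.

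Thus $\mathcal I(t)$ falls short of the sum of the coordinatewise mutual informations by an amount in $[0,s]$. By Lemma 4.1 and (13),

$$\mathcal R(\mathcal F,0)\ge\mathcal C_r\sum_ip_i\log(1/p_i)-s\ge\mathcal C_r(\log|\mathcal B|-s)-s\ge\mathcal C_r\log|\mathcal F|-3s.\qquad∎$$

### A.4. Proof of Proposition 2.4

For the lower bound, take $t=r$ and $\nu=1/r$ in (8).

For the upper bound, let $\hat\theta_j=(X_j+1)/r$ if $X_j\ge1$, and let $\hat\theta_j=a(\operatorname{supp}X,j)/r$ otherwise. With $\mu=0$, its risk is $A_1(r)+A_2(r)$, which is at most $\Psi/r$ by (11). ∎

## Appendix B. Proof of Proposition 3.1

The parameter space contains $\Theta[\mathcal F,0]$. It also contains $\{0,\varepsilon\}^n$. On this cube, use independent priors that give $\varepsilon$ probability $1/e$. Since $f(\varepsilon)\ge\varepsilon/e$, bound (13) gives a Bayes risk of at least $n\varepsilon/e^2\ge n\varepsilon/8$.

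For the upper bound, apply Lemma 4.3 with $\mu=\varepsilon\mathbf 1$, $t_0=r$ and $S=\{i:\theta_i>\varepsilon\}$. Outside $S$ we have $D(\theta_i\|\varepsilon)\le\varepsilon$. Moreover, $\Lambda\le n\log\{1+(r+1)\varepsilon\}\le(r+1)n\varepsilon$. Substituting these two bounds proves the claim. ∎
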